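# The Minimax Regret of Sparse Linear Bandits with Blocking Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear bandits in which each of $M$ arms in $[-1,1]^d$ may be pulled at most once and the horizon $T$ is smaller than $d$. For a $k$-sparse parameter and mean rewards bounded by $R\le1$, Jain et al. (2024) give the regret bound $\widetilde O(R^{1/3}\lambda^{-2/3}(kT)^{2/3})$, where $\lambda$ is the best minimum eigenvalue of a subset of arms. We give an algorithm with regret
$$\widetilde O\Big(\min\Big\{RT,\ \sqrt{kM},\ \big(Rk^2T^2M/\lambda\big)^{1/5},\ \big(Rk^2T^2/\lambda\big)^{1/3}\Big\}\Big).$$
Under an explicit condition on $d$, we prove a lower bound that matches it in $T,M,k,\lambda$ and $R$ simultaneously, up to logarithms. In particular, the rate $(kT)^{2/3}$ can be beaten whenever $M\ll(kT)^{4/3}$. We also show that a parameter tail of $\ell_1$ norm $\tau$ costs $\widetilde\Theta(\min\{RT,\tau T,\sqrt{\tau T}M^{1/4}\})$. The last of the four rates above is attained in polynomial time.

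## 1 Introduction

A linear bandit with more features than rounds can still be learned if the parameter is sparse and the arms are well conditioned. Hao et al. (2020) identified the $T^{2/3}$ rate of this data-poor regime. Jang et al. (2022) found the optimal dependence on the sparsity and the conditioning.

Jain et al. (2024) added the *blocking constraint*, under which no arm is pulled twice and the learner competes with the best $T$ arms. It models a reader who rates each book once, or an expert who labels each example once. Their main theorem states that their algorithm `BSLB` has regret
$$\widetilde O\big(R^{1/3}(\lambda^*_{\min})^{-2/3}(1+\beta_k)^2k^{2/3}T^{2/3}\big),\tag{1}$$
where $\beta_k$ is the relative tail of the parameter. Their lower bound is $\Omega(\lambda_{\min}^{-1/3}k^{1/3}T^{2/3})$, obtained by making $T$ copies of every arm of an unblocked instance.

These bounds treat blocking only as an obstacle. But blocking also forces the comparator to occupy a $T/M$ fraction of the arms, and a comparator of that size is easier to find. We determine how much this helps.

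**Overview of our Techniques and Contributions.** Our algorithm, Explore-Then-Scan (`ETS`), uses exploration to confine the parameter to an $\ell_1$ ball. It then keeps learning during one random-order pass over the remaining arms.

1. We prove the regret bound in the abstract (Theorem 3). For sparse parameters it improves (1) by a factor of at least $(\lambda^*_{\min})^{-1/3}$. The $\sqrt{kM}$ term needs no conditioning assumption.
2. We prove a matching lower bound (Theorem 4). For constant $R$ and $\lambda$, the minimax regret is as follows, up to logarithms.

| Number of arms | Bound (1) | Minimax regret |
|---|---|---|
| $M\le (T^4/k)^{1/3}$ | $(kT)^{2/3}$ | $\sqrt{kM}$ |
| $(T^4/k)^{1/3}\le M\le(kT)^{4/3}$ | $(kT)^{2/3}$ | $(kT)^{2/5}M^{1/5}$ |
| $M\ge(kT)^{4/3}$ | $(kT)^{2/3}$ | $(kT)^{2/3}$ |

3. We determine the cost of the tail. It is additive, and for arms in $[-1,1]^d$ the multiplicative form in (1) cannot hold (Remark 1).
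4. We attain the $T^{2/3}$ term in polynomial time (Corollary 2). The subset search behind (1) is exponential in $d$.

**Algorithmic Novelty.** Each candidate parameter proposes a *slate*, namely its top arms. When arms are inspected in random order, a slate becomes a policy with two actions, pull and skip. Exponential weights then competes with a family $\Pi$ of slates at cost $O(\sqrt{M\log|\Pi|})$. All slates have the same size, so the random order also keeps the number of pulls close to the budget.

**Technical Challenges.** Most of the work is in the lower bound.

(A) *Many good groups at small norm.* The middle regime requires planting $\ell$ groups of good arms with a parameter that is sparse and whose $\ell_1$ norm grows only like $\sqrt\ell$. We use nearly orthogonal shared features and cancel their cross terms exactly with one private feature per group.

(B) *Adaptive exploration.* A two-point argument loses a power of $k$. We instead scatter the parameter over random coordinates and show that no adaptive choice of exploratory arms detects it. The proof uses the Fourier growth of decision trees.

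**Notation.** Let $L=\log(eMd)$ and $x_+=\max\{x,0\}$. The letters $C,c$ denote positive absolute constants that may change between lines. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$.

## 2 Problem Formulation

The learner is given a multi-set $\mathcal A$ of $M$ arms in $[-1,1]^d$ and a horizon $2\le T\le M$. In round $t$ it pulls a previously unpulled arm $a_t$ and observes $f(a_t)+\eta_t$, where $f(a)=\langle\theta,a\rangle$. The noise variables are independent, centered and $1$-sub-Gaussian. Writing $f(\pi)=\sum_{a\in\pi}f(a)$, the regret is
$$\mathsf{Reg}(T)=\max_{\pi\subseteq\mathcal A,\,|\pi|=T}f(\pi)-\sum_{t=1}^Tf(a_t).$$

Let $\|v\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle v,a\rangle|\le\|v\|_1$. We assume $\|\theta\|_{\mathcal A}\le R$ for a known $R\in(0,1]$, so $0\le\mathsf{Reg}(T)\le2RT$. Remark 2 treats $R>1$.

Let $\mathcal T_k$ index the $k$ largest coordinates of $\theta$ in absolute value. The tail of $\theta$ is $\tau_k=\|\theta_{\mathcal T_k^c}\|_1=\beta_k\|\theta_{\mathcal T_k}\|_1$.

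For a distribution $\mu$ on $\mathcal A$, put $Q(\mu)=\sum_a\mu_aaa^\top$. Define
$$\lambda^*_{\min}=\max_{\mathcal G\subseteq\mathcal A}\lambda_{\min}\Big(\frac1{|\mathcal G|}\sum_{a\in\mathcal G}aa^\top\Big),\qquad H^2=\min_{\mu:\ \|\mu\|_\infty\le1/T}\ \max_j\big(Q(\mu)^{-1}\big)_{jj},\tag{2}$$
with $H=\infty$ if the arms do not span $\mathbb R^d$. The second quantity is the design criterion of Jang et al. (2022) with a cap on the weights. It is the value of a semidefinite program.

A spanning subset has at least $d$ arms, so its uniform distribution is feasible in (2) when $T\le d$. Hence $H^2\le1/\lambda^*_{\min}$ in the data-poor regime.

Our rates are
$$\Phi(h)=\min\big\{RT,\ \sqrt{kM},\ (Rhk^2T^2M)^{1/5},\ (Rhk^2T^2)^{1/3}\big\},\qquad \Psi(B)=\min\big\{BT,\ \sqrt{BT}\,M^{1/4}\big\}.$$
The function $\Psi$ is concave and vanishes at $0$, so it is subadditive.

## 3 Our Algorithm and Main Results

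**Description of the `ETS` Algorithm.** The algorithm uses two finite nets, constructed in Appendix B.4.

**Lemma 1.**

(i) There is a set $\mathcal S_k$ with $\log|\mathcal S_k|\le2kL$ such that every $k$-sparse $v$ with $\|v\|_{\mathcal A}\le2T$ is within $1/T$ of $\mathcal S_k$ in $\|\cdot\|_{\mathcal A}$.

(ii) For each $B\ge0$ there is a set $\mathcal N(B)$ with $\sqrt{M\log|\mathcal N(B)|}\le2L\Psi(B)$ such that every $v\in\mathbb R^d$ is within $\Psi(B)/T+(\|v\|_1-B)_+$ of $\mathcal N(B)$ in $\|\cdot\|_{\mathcal A}$.

**Algorithm 1: `ETS`.** The inputs are $\mathcal A,T,k,R$ and a guess $\tau\ge0$ for the tail.

1. Set $\Gamma=RH^2k^2T^2$, $\rho=\min\{\Gamma^{1/3},(\Gamma M)^{1/5}\}$ and $n=16L\rho/R$.
2. If $\sqrt{kM}\le\rho$ or $n>T/2$, set $\mathcal G=\emptyset$ and $\mathcal V=\mathcal S_k+\mathcal N(\tau)$.
3. Otherwise obtain $(\mathcal G,\widehat\theta,\epsilon)$ from `Explore`$(n)$ and set $\mathcal V=\widehat\theta+\mathcal N(2k\epsilon+\tau)$.
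4. For $v\in\mathcal V$, let $\pi_v$ consist of the $T-|\mathcal G|$ arms of $\mathcal A\setminus\mathcal G$ with the largest $\langle v,a\rangle$.
5. Run `Scan` on $\mathcal A\setminus\mathcal G$ with $\Pi=\{\pi_v:v\in\mathcal V\}$.

**Algorithm 2: `Explore`$(n)$.**

1. Let $\mu$ attain $H^2$ and let $v_j(a)=(Q(\mu)^{-1}a)_j$. Let $u_j(a)$ be $v_j(a)$ clipped to $[-b,b]$, where $b=H\sqrt{n/L}$.
2. Put each arm $a$ in $\mathcal G$ independently with probability $n\mu_a$. If $|\mathcal G|>2n$, reset $\mathcal G=\emptyset$.
3. Pull each $a\in\mathcal G$, observe $r_a$, and set $\widetilde\theta_j=\frac1n\sum_{a\in\mathcal G}u_j(a)r_a$.
4. Set $\epsilon=16H\sqrt{L/n}$ and $\widehat\theta_j=\operatorname{sign}(\widetilde\theta_j)(|\widetilde\theta_j|-\epsilon)_+$.

**Algorithm 3: `Scan`.** The inputs are $m$ unpulled arms and a family $\Pi$ of slates, each of size $t$.

1. If $|\Pi|=1$, pull that slate and stop. Otherwise give each slate weight $1$ and set $\gamma=\min\{1,\sqrt{\log(2|\Pi|)/m}\}$.
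2. For $s=1,\dots,m$, stopping as soon as $t$ arms have been pulled:
   - Draw $a_s$ uniformly from the arms not yet inspected.
   - Let $q_s$ be the fraction of the total weight on slates containing $a_s$.
   - Pull $a_s$ with probability $p_s=\max\{q_s,\gamma\}$.
   - If it is pulled with reward $r$, multiply the weight of each slate containing it by $e^{\gamma r/p_s}$.
3. Spend any remaining budget on arbitrary unpulled arms.

### 3.1 Offline Estimation Guarantees With Soft Sparsity

`Explore` adapts the PopArt estimator of Jang et al. (2022) to sampling without repetition.

**Theorem 1.** Let $H<\infty$ and $16L\le n\le T/2$. With probability at least $1-1/M$, `Explore`$(n)$ satisfies $\|\widehat\theta-\theta\|_1\le2k\epsilon+\tau_k$ for every $k$.

*Proof Outline:* Without clipping, $\widetilde\theta_j$ is unbiased with variance $O(H^2/n)$. Clipping gives exponential tails at the price of a small bias. Thresholding converts the resulting $\ell_\infty$ bound into an $\ell_1$ bound (Appendix B.2).

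### 3.2 Competing With a Family of Slates

**Theorem 2.** For arbitrary mean rewards in $[-1,1]$, `Scan` pulls a set $\widehat\pi$ of $t$ distinct arms with
$$\max_{\pi\in\Pi}f(\pi)-\mathbb Ef(\widehat\pi)\le13\sqrt{m\log|\Pi|}.$$

*Proof Outline:* Without the budget, this is the analysis of EXP4 with two actions. Every slate keeps a density close to $t/m$ among the uninspected arms. The number of pulls is therefore close to $t$, however the weights evolve (Appendix B.3).

### 3.3 Online Guarantees: Regret Bound for `ETS`

**Theorem 3 (Regret of `ETS`).** For every arm set, every $\theta$ with $\|\theta\|_{\mathcal A}\le R\le1$, and all inputs $k\in[d]$ and $\tau\ge0$,
$$\mathbb E[\mathsf{Reg}(T)]\le CL\big(\Phi(H^2)+\Psi(\tau)\big)+2T(\tau_k-\tau)_+.$$
If $T\le d$, then $\Phi(H^2)\le\Phi(1/\lambda^*_{\min})$.

The choice $\tau=0$ needs no knowledge of the tail and gives $CL\,\Phi(H^2)+2\tau_kT$.

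*Proof Outline:* Exploration costs about $Rn$ and leaves an $\ell_1$ ball of radius $B\approx kH/\sqrt n$. Scanning a net of this ball costs about $\Psi(B)$. The two branches of $\Psi$ give the exponents $1/3$ and $1/5$. Skipping exploration and scanning a net of all sparse vectors gives $\sqrt{kM}$ (Appendix B.4).

Each term in Theorem 3 is necessary.

**Theorem 4 (Lower bound).** There are absolute constants $C_0,c>0$ with the following property. Let $\lambda\in(0,1/2]$, $R\in(0,1]$ and $C_0T\le d\le M/C_0$, and let the noise be standard Gaussian. For each statement below there is a multi-set of $M$ arms in $[-1,1]^d$, with $\lambda^*_{\min}\ge\lambda$, on which it holds.

(a) Let $\tau\ge0$. Every algorithm has expected regret at least $cL^{-3/2}\min\{RT,\Psi(\tau)\}$ for some $\theta=(-R/2,\theta')$ with $\|\theta'\|_1\le\tau$ and $\|\theta\|_{\mathcal A}\le R$.

(b) Let $k\ge3$ and $\Phi=\Phi(1/\lambda)$, and suppose that
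$$d\ge C_0k^2(1+\Phi^2/T).\tag{3}$$
Every algorithm has expected regret at least $cL^{-3/2}\Phi$ for some $k$-sparse $\theta$ with $\|\theta\|_{\mathcal A}\le R$.

Condition (3) holds for every $d\ge2C_0T$ if $k^5\le\lambda T$. It holds for every $k$ if $d\ge2C_0k^2T$. Combining Theorems 3 and 4 with the trivial bound $2RT$ gives the minimax rate.

**Corollary 1.** Under the conditions of Theorem 4(b), the minimax regret over instances with $\lambda^*_{\min}\ge\lambda$, $\|\theta\|_{\mathcal A}\le R$ and $\tau_k\le\tau$ is
$$\widetilde\Theta\big(\Phi(1/\lambda)+\min\{RT,\Psi(\tau)\}\big).$$

**Remark 1.** Take $R=1$, $\lambda=\tau=1/2$, $d=\lceil T^{3/2}\rceil$ and $M=T^2$ in Theorem 4(a). Then $\beta_1\le1$, yet the regret is $\widetilde\Omega(T)$. So no algorithm satisfies (1) for all arm sets in $[-1,1]^d$ once the tail is nonzero.

Jain et al. (2024) also place the arms in a unit ball. If this is read as the Euclidean ball, then $\lambda^*_{\min}\le1/d$, and (1) is at least $RT$ whenever $T\le d$ and $R\le1$.

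### 3.4 Polynomial Time and Unknown Sparsity

Taking $\mathcal V=\{\widehat\theta\}$ removes the nets. The resulting algorithm runs in polynomial time, since it suffices to solve (2) for $H^2$ up to a constant factor.

**Corollary 2.** Run `Explore` with $n=16L\Gamma^{1/3}/R$ and then pull the best remaining arms under $\widehat\theta$. If $n>T/2$, play arbitrarily. The expected regret is at most
$$CL(RH^2k^2T^2)^{1/3}+2\tau_kT.$$
If $n$ is computed with $k=1$, the expected regret is at most $\min_k\{CLk(RH^2T^2)^{1/3}+2\tau_kT\}$.

Not knowing $k$ thus costs a factor $k^{1/3}$ in this bound. The corresponding factor for the corralling method of Jain et al. (2024) is $\sqrt k\log d$.

**Remark 2.** For $R>1$, replacing the thresholding by a linear program gives expected regret at most $CL\big((RH^2k^2T^2)^{1/3}+RH^2k^2\big)+8\tau_kT$, again in polynomial time (Appendix B.5).

## 4 Limitations and Future Work

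We have determined the minimax regret of blocked sparse linear bandits up to logarithms, for $R\le1$ and in the range of Theorem 4. Three questions remain.

- The two rates that depend on $M$ use $\exp(\widetilde O(k))$ slates when $\tau=0$. We do not know whether they are attainable in polynomial time.
- Our lower bound is not matching when $k$ is so large that (3) fails.
- The full rate in Corollary 1 uses knowledge of $k$ and $\tau$. The price of adapting to them is open.

## Appendix A: Related Work

**High-dimensional sparse bandits.** Without blocking, Jang et al. (2022) prove upper and lower bounds of order $\lambda^{-1/3}(kT)^{2/3}$. Their lower bound places no limit on the number of arms. Corollary 2 is the blocked counterpart of their upper bound. Schwartz et al. (2025) attain the data-poor and data-rich rates together when optimal actions are sparse.

**Single-pull arms.** Gaucher (2020) showed, for Lipschitz rewards under a margin condition, that single-pull arms can lower the regret and that the rate depends on the number of arms. Our first two regimes exhibit this effect in high dimension. Korkut and Li (2021) study linear bandits with a limited number of pulls per arm.

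**Techniques.** `Scan` applies EXP4 (Auer et al., 2002) to apple-tasting feedback (Helmbold et al., 2000). Lemma 1(ii) is Maurey's sampling argument (Pisier, 1981).

The lower bound draws on several earlier ideas:

- informative but costly arms (Hao et al., 2020);
- embedding many bandit problems in one (Lattimore and Szepesvári, 2020, Chapter 24);
- nearly orthogonal features (Du et al., 2020);
- hiding $k$ coordinates among $k^2$, as in non-adaptive detection (Baraud, 2002).

Girish et al. (2021) study Fourier growth under noisy queries. With $K=M/T$, the term $\sqrt TM^{1/4}$ has the form $K^{1/4}T^{3/4}$ of the contextual lower bound of Abe and Long (1999).

## Appendix B: Technical Proofs

### B.1 Proof of the Lower Bound (Theorem 4)

We use two published results.

**Fact 1** (Sherstov et al., 2021, Theorem 1.8). If $F:\{\pm1\}^m\to\{0,1\}$ is computed by a decision tree of depth $D$, then for every $r\ge1$,
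$$\sum_{|U|=r}|\widehat F(U)|\le C^r\sqrt{\tbinom Dr(1+\log m)^{r-1}}.$$

**Fact 2** (Vershynin, 2018, Theorem 4.6.1). An $m\times d$ matrix of independent uniform signs has smallest singular value at least $\sqrt m-C(\sqrt d+x)$ with probability at least $1-2e^{-x^2}$.

**Step 1. The common construction.** Fix a target $0<\rho\le RT$. Let $\omega=c_0L^{-3/2}$, where the small absolute constant $c_0$ is chosen last. No constant $C$ below depends on $c_0$. Set
$$\delta=\frac{\omega\rho}T,\quad n=\frac\rho R,\quad \ell=\Big\lceil\frac{\rho^2}M\Big\rceil,\quad N=1000\ell+\Big\lceil\frac{\rho^2}{8T}\Big\rceil,\quad g=\Big\lceil\frac T\ell\Big\rceil.$$
Then $n\le T$, $\ell\le T$ and $T\le\ell g\le2T$. Moreover,
$$Ng\le2002T+\frac M4\le\frac M2,\qquad N\le1001\Big(1+\frac{\rho^2}T\Big),\qquad \frac{\delta^2T}N\le8\omega^2.\tag{4}$$

There are two kinds of arms.

- For each $i\in[N]$, *group* $i$ consists of $g$ copies of $(0,x_i)$. The vectors $x_i\in[-1,1]^{d-1}$ are specified later.
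- The other $M-Ng\ge M/2$ arms are *probes* $(1,\kappa Z_a)$. Here $\kappa=\sqrt{2\lambda}$ and the $Z_a$ are independent and uniform on $\{\pm1\}^{d-1}$.

Multiplying the rows $(1,Z_a)$ by independent uniform signs preserves their Gram matrix and makes all entries independent. By Fact 2, for large $C_0$, their normalized Gram matrix is at least $I/2$ with probability at least $0.99$. In that case $\lambda^*_{\min}\ge\kappa^2/2=\lambda$.

Let $\mathcal I$ contain each $i\in[N]$ independently with probability $p=\ell/N\le10^{-3}$. The parameter will be $\theta=(-R/2,\theta')$, where $\theta'$ is independent of $Z$ and
$$\langle x_i,\theta'\rangle=\delta\,\mathbf 1\{i\in\mathcal I\}\quad\text{for all }i.\tag{5}$$

We have $\mathbb P(\ell\le|\mathcal I|<2\ell)\ge1/6$. For $\ell=1$ this probability is $(1-1/N)^{N-1}\ge1/e$. For $\ell\ge2$, the integer mean $\ell$ is a median of the binomial variable $|\mathcal I|$, and Cantelli's inequality gives $\mathbb P(|\mathcal I|\ge2\ell)\le1/3$.

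In each part we will define an event $\mathcal E_0\subseteq\{\ell\le|\mathcal I|<2\ell\}$, independent of $Z$, that omits probability at most $10^{-3}$ from this set. On $\mathcal E_0$, the parameter will satisfy the required tail or sparsity condition, and also $\|\theta'\|_2\le C\delta\sqrt L$. Put
$$\mathcal E=\mathcal E_0\cap\{\max_a|\langle Z_a,\theta'\rangle|\le R/4\}.$$
Since $C\delta L\le C\omega LR\le R/4$, Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E_0\setminus\mathcal E)\le10^{-3}$.

By Markov's inequality, with probability at least $0.95$ over the arms,
$$\mathbb P(\mathcal E\mid\text{arms})\ge\tfrac16-\tfrac1{24}=\tfrac18.$$
Each part imposes at most two further properties on the arms, each of probability at least $0.99$. We fix arms that satisfy this inequality, the eigenvalue bound and those properties.

**Step 2. Reduction to finding the groups.** Suppose that some algorithm has expected regret at most $\delta T/4=\omega\rho/4$ for every parameter allowed by the theorem. We will derive a contradiction.

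Let $Y$ count its pulls in groups belonging to $\mathcal I$, and let $P$ count its probe pulls. On $\mathcal E$ the parameter is allowed, at least $T$ arms have the maximal mean $\delta$, and every probe has mean in $[-3R/4,-R/4]$. Hence
$$\mathsf{Reg}(T)\ge\delta(T-Y)+RP/4.$$
By Markov's inequality, with conditional probability at least $1/2$ we have both $Y\ge T/2$ and $P\le2\delta T/R\le n$.

From now on, halt the algorithm just before it would exceed $n$ probe pulls. The halted algorithm satisfies
$$\mathbb P(\mathcal E,\ Y\ge T/2)\ge1/16.\tag{6}$$

**Lemma 2.** Consider any Gaussian reward model with group means (5). Suppose the probe means are functions of $\mathcal I$ that change by at most $\Delta$ when one element is added to $\mathcal I$. Then the halted algorithm satisfies
$$\mathbb P(Y\ge T/2)\le0.004+2\sqrt{16\omega^2+n\Delta^2}.$$

*Proof.* Let $Y_i\le g$ count the pulls in group $i$, and let $m_i=\mathbb E[Y_i\mid i\notin\mathcal I]$. Then $m_i\le2\mathbb EY_i$, so $\sum_im_i\le2T$.

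Fix $\mathcal I\setminus\{i\}$. By the chain rule, the KL divergence between the laws of the history under $i\notin\mathcal I$ and under $i\in\mathcal I$ is at most $\frac12(\delta^2\mathbb E_0Y_i+n\Delta^2)$, where $\mathbb E_0$ refers to the first law. Pinsker's and Jensen's inequalities give
$$\mathbb E[Y_i\mid i\in\mathcal I]\le m_i+\tfrac g2\sqrt{\delta^2m_i+n\Delta^2}.$$
Multiply by $p$ and sum over $i$. By concavity and $pNg\le2T$,
$$\mathbb EY\le2pT+T\sqrt{2\delta^2T/N+n\Delta^2}.$$
Now apply (4) and Markov's inequality. ∎

**Step 3. Proof of part (a).** Assume $\tau>0$ and take $\rho=\min\{RT,\Psi(\tau)\}$. Let $N'\in[N,2N)$ be a power of two. By (4), $N'<d$.

Let $x_1,\dots,x_N$ be distinct rows of a Hadamard matrix of order $N'$, padded with zeros, and set
$$\theta'=\frac\delta{N'}\sum_{i\in\mathcal I}x_i.$$
Then (5) holds and $\|\theta'\|_2=\delta\sqrt{|\mathcal I|/N'}\le\delta$. On $\mathcal E_0=\{\ell\le|\mathcal I|<2\ell\}$,
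$$\|\theta'\|_1\le\delta\sqrt{2\ell}\le\sqrt2\,\omega\Big(\frac\rho T+\frac{\rho^2}{T\sqrt M}\Big)\le2\sqrt2\,\omega\tau\le\tau.$$

We require of the arms that $\max_{a,i}|\langle Z_a,x_i\rangle|\le C\sqrt{N'L}$, which has probability at least $0.99$. Lemma 2 then applies with $\Delta=C\delta\sqrt{L/N}$, and $n\Delta^2\le CL\omega^2$ by (4). For small $c_0$ this contradicts (6), proving part (a).

**Step 4. The sparse construction for part (b).** Take $\rho=\Phi/3$, so that $\ell\le\lceil k/9\rceil\le k/3$.

Draw independent uniform $\sigma_1,\dots,\sigma_N\in\{\pm1\}^\ell$. They form part of the arms. Let $\nu=C\sqrt{\ell L}$. Our first requirement on the arms is that $|\langle\sigma_i,\sigma_{i'}\rangle|\le\nu$ for all $i\ne i'$, which has probability at least $0.99$.

Define vectors in $\mathbb R^\ell\times\mathbb R^N$ by
$$\bar x_i=\Big(\sigma_i,\ -\frac1\nu\sum_{i'\ne i}\langle\sigma_i,\sigma_{i'}\rangle e_{i'}\Big),\qquad w=\frac\delta\ell\sum_{i\in\mathcal I}(\sigma_i,\ \nu e_i).$$
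Then $\|\bar x_i\|_\infty\le1$. The cross terms cancel, giving $\langle\bar x_i,w\rangle=\delta\mathbf 1\{i\in\mathcal I\}$.

Let
$$\mathcal E_0=\Big\{\ell\le|\mathcal I|<2\ell,\ \ \Big\|\sum_{i\in\mathcal I}\sigma_i\Big\|_\infty\le\nu\Big\}.$$
By Hoeffding's inequality, the second condition removes probability at most $10^{-3}$. On $\mathcal E_0$ we have $\|w\|_0<3\ell$ and $\|w\|_\infty\le\delta\nu/\ell$.

Obtain $x_i$ from $\bar x_i$ by replacing each coordinate with a *pool* of $q=k^2$ identical copies and padding with zeros. This fits, because $(\ell+N)k^2<d$ by (3) and (4).

Let $s=\lfloor k/(3\ell)\rfloor\ge k/(6\ell)$. Split each nonzero $w_j$ into $s$ *atoms* of value $w_j/s$. Place each atom at an independent uniform coordinate of pool $j$, and let $\theta'$ be the sum of all atoms.

Equation (5) holds for every placement. On $\mathcal E_0$ there are fewer than $k$ atoms, so $\theta$ is $k$-sparse. Also $\|\theta'\|_2\le\|w\|_2\le C\delta\sqrt L$, as Step 1 requires.

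On $\mathcal E_0$, one atom shifts the mean of a probe by at most
$$\alpha:=\frac{\kappa\delta\nu}{\ell s}\le\frac{C\delta\sqrt{\lambda\ell L}}k.$$
We claim that
$$\alpha\sqrt n\le C\omega\sqrt L\qquad\text{and}\qquad k\alpha\le C\omega\sqrt L.\tag{7}$$

For the first claim, $n\alpha^2\le C\omega^2L\cdot\lambda\rho^3\ell/(Rk^2T^2)$. The last two terms in $\Phi$ give $\rho^3\ell\le\rho^3+\rho^5/M\le2Rk^2T^2/\lambda$.

For the second, $k\alpha\le C\omega\sqrt L\cdot\rho\sqrt\ell/T$, which suffices if $\rho\ell\le T$. Otherwise $\ell\ge2$, so $\ell\le2\rho^2/M\le T/k^2$ by (3) and $M\ge d$. Then $n\ge\rho>T/\ell\ge k^2$, and the second claim follows from the first.

**Step 5. Probes cannot detect the atoms.** Our second requirement on the arms is that, for every pool $\mathcal J$ and every nonempty set $U$ of probes,
$$\Big|\frac1q\sum_{j\in\mathcal J}\prod_{a\in U}Z_{aj}\Big|\le C\sqrt{\frac{|U|L}q}.\tag{8}$$
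For fixed $U$, the products are independent uniform signs. There are at most $d$ pools and at most $M^r$ sets of size $r$. Hoeffding's inequality and a union bound therefore give (8) with probability at least $0.99$.

**Lemma 3.** Assume (8). Let $0\le\alpha\le1$ and $\alpha\sqrt nL\le c$ for a small absolute $c$. A randomized procedure adaptively reads at most $n$ entries of a vector $y$ indexed by the probes, and outputs a bit. Let $J$ be uniform in a pool and let $\eta$ be an independent standard Gaussian vector. The probabilities of output $1$ under $y=\alpha Z_{\cdot J}+\eta$ and under $y=\eta$ differ by at most
$$\frac{C\alpha\sqrt nL}{\sqrt q}+\alpha^2\sqrt n+M^{-2}.$$

*Proof.* We compare both cases with $y=\alpha\xi+\eta$, where $\xi$ is a vector of independent uniform signs.

First compare $\alpha\xi+\eta$ with $\eta$. Both have i.i.d. entries. The KL divergence per entry is at most $\log(1+\chi^2)=\log\cosh(\alpha^2)\le\alpha^4/2$. By the chain rule and Pinsker's inequality, the output probabilities differ by at most $\alpha^2\sqrt n$.

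Next consider $y=\alpha z+\eta$ for a fixed sign vector $z$. The law of the magnitudes $(|y_a|)_a$ does not depend on $z$. Given the magnitudes, the signs of the $y_a$ are independent with means $\beta_az_a$, where $\beta_a=\tanh(\alpha|y_a|)$. Outside an event of probability $M^{-2}$, every $\beta_a$ is at most $C\alpha\sqrt L$.

Condition on such magnitudes and on the internal randomness of the procedure. The output is then a decision tree $F$ of depth at most $n$ in the signs of $y$. Its mean is
$$\sum_U\widehat F(U)\prod_{a\in U}\beta_az_a.$$
Under $z=\xi$, every term with $U\neq\emptyset$ averages to zero. By (8) and Fact 1, the average under $z=Z_{\cdot J}$ differs from the average under $z=\xi$ by at most
$$\sum_{r\ge1}(C\alpha\sqrt L)^r\cdot C\sqrt{\frac{rL}q}\cdot C^rn^{r/2}L^{(r-1)/2}\le\frac C{\sqrt q}\sum_{r\ge1}\sqrt r\,(C\alpha\sqrt nL)^r\le\frac{C\alpha\sqrt nL}{\sqrt q}.\qquad∎$$

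**Step 6. Putting everything together.** Fix $\mathcal I$ satisfying $\mathcal E_0$. Delete the atoms from the probe means one at a time, keeping the group means equal to (5).

To compare two consecutive reward models, condition on the locations of the atoms present in both. Their contribution and the offset $-R/2$ are then known and can be subtracted from the probe rewards. Group rewards do not depend on any location, so they can be simulated by internal randomness.

By the blocking constraint, each probe is observed at most once. After a change of sign if the deleted atom is negative, Lemma 3 therefore applies to the bit $\mathbf 1\{Y\ge T/2\}$, with an amplitude of at most $\alpha$. Its hypotheses follow from (7).

There are fewer than $k$ deletions and $q=k^2$. By (7), the probability of $\{Y\ge T/2\}$ changes in total by at most
$$C\alpha\sqrt nL+(k\alpha)(\alpha\sqrt n)+kM^{-2}\le C\omega L^{3/2}+C\omega^2L+1/M\le0.02.$$

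In the final model every probe has mean $-R/2$, so Lemma 2 applies with $\Delta=0$. Averaging over $\mathcal I$ gives, in the original model,
$$\mathbb P(\mathcal E_0,\ Y\ge T/2)\le0.02+0.004+8\omega<1/16.$$
This contradicts (6) and proves part (b). ∎

### B.2 Proof of Theorem 1

We use Bernstein's inequality in the following form. Consider independent centered variables bounded by $K$, with total variance at most $V$. Their sum exceeds $\sqrt{8VL}+4KL$ in absolute value with probability at most $2e^{-4L}$.

We analyze $\mathcal G$ before the possible reset. Each numbered bound below fails with probability at most $2e^{-4L}$. Since $n\ge16L$,
$$|\mathcal G|\le n+\sqrt{8nL}+4L\le2n,\tag{9}$$
in which case no reset occurs.

Fix $j$ and a function $\phi:\mathcal A\to[-1,1]$. We have $\sum_a\mu_av_j(a)^2=(Q(\mu)^{-1})_{jj}\le H^2$ and $|u_j-v_j|\le v_j^2/b$. So clipping creates a bias of at most $H^2/b=H\sqrt{L/n}$. Bernstein's inequality with $V=H^2/n$ and $K=b/n$ gives
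$$\Big|\frac1n\sum_{a\in\mathcal G}u_j(a)\phi(a)-\sum_a\mu_av_j(a)\phi(a)\Big|\le8H\sqrt{L/n}=\frac\epsilon2.\tag{10}$$
With $V=H^4/L$ and $K=H^2/L$, it gives
$$\frac1n\sum_{a\in\mathcal G}u_j(a)^2\le8H^2.\tag{11}$$
Given a set $\mathcal G$ satisfying (11), the sub-Gaussian tail bound gives
$$\Big|\frac1n\sum_{a\in\mathcal G}u_j(a)\big(r_a-f(a)\big)\Big|\le\frac\epsilon2.\tag{12}$$

Take $\phi=f$, for which $\sum_a\mu_av_j(a)f(a)=\theta_j$. A union bound shows that $\|\widetilde\theta-\theta\|_\infty\le\epsilon$ with probability at least $1-2(3d+1)e^{-4L}\ge1-1/M$.

On this event, soft thresholding gives $|\widehat\theta_j-\theta_j|\le\min\{|\theta_j|,2\epsilon\}$. Summing over $j$ proves the theorem. ∎

### B.3 Proof of Theorem 2

Assume $|\Pi|\ge2$ and put $\Lambda=\log(2|\Pi|)\le2\log|\Pi|$. It suffices to prove the bound $9\sqrt{m\Lambda}$. This is trivial if $\Lambda\ge m$, so assume $\gamma=\sqrt{\Lambda/m}<1$.

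For the analysis, continue the loop for all $m$ steps regardless of the budget, with noiseless rewards for the extra pulls. Let $\xi_s$ indicate a pull at step $s$, and let $K=\sum_s\xi_s$. The real and continued processes differ in $|K-t|$ pulls, so
$$f(\widehat\pi)\ge\sum_s\xi_sf(a_s)-|K-t|.\tag{13}$$

**Step 1. Reward.** Let $0<x\le1$ and let $r$ be a reward of arm $a$. Since $e^y\le1+y+y^2$ for $y\le3/2$,
$$\mathbb Ee^{xr}\le e^{xf(a)+x^2/2}\le1+xf(a)+3x^2.$$
Let $W_s$ be the total weight before step $s$. Taking $x=\gamma/p_s$ and using $q_s\le p_s$,
$$\mathbb E\big[W_{s+1}/W_s\mid\text{past},a_s\big]=1+q_sp_s(\mathbb Ee^{xr}-1)\le1+\gamma q_sf(a_s)+3\gamma^2.$$
Hence
$$\mathbb E\log W_{m+1}\le\Lambda+\gamma\,\mathbb E\sum_sq_sf(a_s)+3\gamma^2m.$$

Every arm is inspected exactly once, so the final log-weight of a slate $\pi$ has expectation $\gamma f(\pi)$. This is at most $\mathbb E\log W_{m+1}$. Using also $|p_s-q_s|\le\gamma$,
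$$f(\pi)-\mathbb E\sum_s\xi_sf(a_s)\le\Lambda/\gamma+4\gamma m=5\sqrt{m\Lambda}.\tag{14}$$

**Step 2. Budget.** The set $U_s$ of arms uninspected before step $s$ is a uniform subset of size $m-s+1$. By the comparison for sampling without replacement (Hoeffding, 1963, Theorem 4), $|\pi\cap U_s|/|U_s|-t/m$ is sub-Gaussian with variance proxy $1/(4|U_s|)$. Therefore
$$\sum_{s=1}^m\mathbb E\max_{\pi\in\Pi}\Big|\frac{|\pi\cap U_s|}{|U_s|}-\frac tm\Big|\le\sum_{s=1}^m\sqrt{\frac\Lambda{2(m-s+1)}}\le\sqrt{2m\Lambda}.$$

Now $\mathbb E[q_s\mid\text{past}]$ is a convex combination of the densities $|\pi\cap U_s|/|U_s|$. It is also within $\gamma$ of $\mathbb E[\xi_s\mid\text{past}]$. The martingale $\sum_s(\xi_s-\mathbb E[\xi_s\mid\text{past}])$ has variance at most $m/4$. Thus
$$\mathbb E|K-t|\le\sqrt{2m\Lambda}+\gamma m+\sqrt m/2\le4\sqrt{m\Lambda}.$$
Combining this with (13) and (14) completes the proof. ∎

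### B.4 Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** (i) For each support of size $k$, the vectors $(\langle v,a\rangle)_{a\in\mathcal A}$ form a space of dimension at most $k$, which we equip with the maximum norm. Its ball of radius $2T$ has a $1/T$-net of size at most $(1+4T^2)^k$. There are at most $d^k$ supports, and $d(1+4T^2)\le e^{2L}$.

(ii) Scaling $v$ into the $\ell_1$ ball of radius $B$ moves it by at most $(\|v\|_1-B)_+$. So assume $\|v\|_1\le B$. If $BT\le\sqrt M$, then $\Psi(B)=BT$ and $\mathcal N(B)=\{0\}$ works.

Otherwise let $\zeta=\Psi(B)/T<B$ and $s=\lceil2B^2L/\zeta^2\rceil$. Let $\mathcal N(B)$ consist of all averages of $s$ vectors from $\{0,\pm Be_1,\dots,\pm Be_d\}$.

The vector $v$ is the mean of a distribution on these $2d+1$ vectors. By Hoeffding's inequality, the average of $s$ independent samples is farther than $\zeta$ from $v$ in $\|\cdot\|_{\mathcal A}$ with probability at most $2Me^{-L}<1$. So some point of $\mathcal N(B)$ is within $\zeta$ of $v$. Finally,
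$$M\log|\mathcal N(B)|\le MsL\le3MB^2L^2/\zeta^2=3L^2\Psi(B)^2.\qquad∎$$

**Proof of Theorem 3.**

**Step 1. Regret decomposition.** Condition on the exploration phase. An optimal set of $T$ arms contains a subset $\pi^\circ\subseteq\mathcal A\setminus\mathcal G$ of size $T-|\mathcal G|$. Replacing its other arms by $\mathcal G$ loses at most $2R|\mathcal G|$.

Since $\pi_v$ is optimal for $v$, we have $f(\pi_v)\ge f(\pi^\circ)-2T\|v-\theta\|_{\mathcal A}$. By Theorem 2, the conditional expected regret is at most
$$2R|\mathcal G|+2T\min_{v\in\mathcal V}\|v-\theta\|_{\mathcal A}+13\sqrt{M\log|\mathcal V|}.\tag{15}$$
The regret never exceeds $2RT$, so it suffices to prove the theorem with $\min\{\sqrt{kM},\rho\}$ in place of $\Phi(H^2)$.

**Step 2. The case $\sqrt{kM}\le\rho$.** Suppose first that $\tau_k>T+1$. Then either $\tau\ge T$, which gives $\Psi(\tau)\ge T$, or $\tau_k-\tau\ge1$. In both cases the claim is trivial.

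Otherwise $\|\theta_{\mathcal T_k}\|_{\mathcal A}\le1+\tau_k\le2T$. Apply Lemma 1(i) to $\theta_{\mathcal T_k}$ and Lemma 1(ii) to $\theta_{\mathcal T_k^c}$. Then (15) is at most
$$2+2\Psi(\tau)+2T(\tau_k-\tau)_++13\sqrt{2kML}+26L\Psi(\tau),$$
which has the required form.

**Step 3. The case $\rho<\sqrt{kM}$.** If $n>T/2$, then $2RT\le64L\rho$ and we are done.

Otherwise note that $H\ge1$, because $(Q^{-1})_{jj}\ge1/Q_{jj}\ge1$. Hence $\rho\ge R$ and $n\ge16L$, so Theorem 1 applies. Its failure event contributes at most $2RT/M\le2\rho$.

Put $B=2k\epsilon+\tau$. On the success event, $(\|\theta-\widehat\theta\|_1-B)_+\le(\tau_k-\tau)_+$. By Lemma 1(ii), (15) is at most
$$64L\rho+(2+26L)\Psi(B)+2T(\tau_k-\tau)_+.$$
Finally, $2k\epsilon T=8\sqrt{\Gamma/\rho}$. By subadditivity,
$$\Psi(B)\le\Psi(\tau)+8\min\big\{\sqrt{\Gamma/\rho},\ (\Gamma M/\rho)^{1/4}\big\}\le\Psi(\tau)+8\rho.$$
The last step holds because the first entry equals $\rho$ when $\rho=\Gamma^{1/3}$, and the second equals $\rho$ when $\rho=(\Gamma M)^{1/5}$. ∎

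### B.5 Proofs of Corollary 2 and Remark 2

**Corollary 2.** If $n>T/2$, the trivial bound $2RT\le4Rn$ suffices. Otherwise, Theorem 1 and (15) with $\mathcal V=\{\widehat\theta\}$ give, for every $k$,
$$\mathbb E[\mathsf{Reg}(T)]\le4Rn+2R+64kHT\sqrt{L/n}+2\tau_kT.$$
Substituting either value of $n$ proves the corresponding claim. ∎

**Remark 2.** Take $n=1024L\max\{k^2H^2,\Gamma^{1/3}/R\}$. As before, we may assume $n\le T/2$. Put $\epsilon'=\epsilon/2=8H\sqrt{L/n}$, so that $k\epsilon'\le1/4$ and $k\epsilon'T\le\Gamma^{1/3}/4$.

Following Candès and Tao (2007) and Juditsky and Nemirovski (2011), let $\widehat\theta$ minimize $\|w\|_1$ subject to
$$\Big|\frac1n\sum_{a\in\mathcal G}u_j(a)\big(r_a-\langle w,a\rangle\big)\Big|\le\epsilon'\quad\text{for all }j.$$
Set $\widehat\theta=0$ if this program is infeasible.

Use (9), (11), (12), and (10) with $\phi(a)=a_i$ for every $i$. None of these bounds involves $R$, and all hold together with probability at least $1-1/M$. On this event $\theta$ is feasible, and the matrix with entries $\frac1n\sum_{a\in\mathcal G}u_j(a)a_i$ is entrywise within $\epsilon'$ of the identity.

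Hence $h=\widehat\theta-\theta$ satisfies $\|h\|_\infty\le2\epsilon'+\epsilon'\|h\|_1$. Since $\|\widehat\theta\|_1\le\|\theta\|_1$,
$$\|h\|_1\le2\|h_{\mathcal T_k}\|_1+2\tau_k\le4k\epsilon'+\tfrac12\|h\|_1+2\tau_k.$$
So $\|h\|_1\le8k\epsilon'+4\tau_k$.

With a single slate, (15) holds for every $R$. The expected regret is therefore at most $4Rn+2R+4\Gamma^{1/3}+8\tau_kT$, which gives the stated bound. ∎
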